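\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf Bayes Factor Inconsistency for Variable Selection with Dependent Covariates and Squared Exponential Priors of Fixed Length Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The almost sure consistency theory of Mukhopadhyay and Bhattacharya for Bayes factors in Gaussian process variable selection averages the regression function over its prior. We ask whether consistency survives for a fixed regression function $f$. We consider zero-mean squared exponential priors with fixed hyperparameters, normal errors, and a fixed number of covariates whose density on a cube is bounded above and away from zero.

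Suppose that one covariate is relevant and that the irrelevant covariates are not independent of it. However weak the dependence, for every bounded $f$ the Bayes factor of the overfitted model against the true model satisfies
\[
\limsup_n\frac{\log(1+\log^+BF_n)}{\log n}=1-\frac{2}{\max\{\ord(f),2\}}\quad\text{almost surely}.
\]
Here $\ord(f)$ is the order of $f$ as an entire function, and is infinite if $f$ is not entire. Thus the Bayes factor is inconsistent at every $f$ that is not entire of order at most two, the order of the prior's own sample paths.

For any number of relevant covariates, we prove that the Bayes factor is consistent at all smooth $f$ if and only if the irrelevant covariates are independent of the relevant ones. We also give an example, with an analytic $f$ and a design arbitrarily close to uniform, in which it tends to infinity along the whole sequence of sample sizes. The negative results persist with a linear mean under a $g$-prior with bounded $g$, and with compactly supported priors on the variances and length scales, of common range in the two models and with densities bounded below.
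\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A method of variable selection has to keep the covariates that influence the response and discard the others. For Bayes factors the first task is the easier one, since omitting a relevant covariate produces a lack of fit that does not vanish. An irrelevant covariate produces no such lack of fit. Its exclusion rests on the expectation that the larger model spreads its prior more thinly, and so assigns less mass to the neighbourhood of the truth.

\citet{MB18} developed an asymptotic theory of Bayes factors for variable selection with Gaussian process priors. Assuming that the prior means of the competing models are separated, and under further growth conditions, they showed that the Bayes factor of a wrong model tends to zero almost surely at an exponential rate. One of their illustrations is the squared exponential kernel on a compact covariate space, and they also allow compactly supported priors on hyperparameters. Their aim is to find the relevant covariates whatever the regression function may be. Their almost sure statements, however, refer to the marginal law of the data under the true model, in which that function is drawn from its prior. As with the theorem of \citet{Doob49}, this leaves an exceptional set of functions, and such sets can be large \citep{Freedman65,DF86}.

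For a fixed truth, \citet{GLV08}, \citet{MRM09} and \citet{YP17} give sufficient conditions for consistent model selection, which require the larger model to have little prior mass near the truth. The closest result to ours is that of \citet{JT21}. They prove selection consistency for a squared exponential prior with an unbounded random inverse length scale, when the regression function has finite Sobolev smoothness and the covariates are independent normal variables. They regard the independence as a technical assumption. See \citet{Cai26} for a recent survey.

The squared exponential prior is known to be fragile in other respects. With a fixed length scale it estimates Sobolev functions at only a logarithmic rate (\citealp{VZ11}; see also \citealp{Castillo08}), and its uncertainty quantification can fail \citep{HS19,KO26}. These results do not compare sets of covariates, and we know of no earlier theorem showing that this prior selects irrelevant ones.

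In this article we show that it does, as soon as the irrelevant covariates depend on the relevant ones. Throughout, the number of covariates is fixed, their density on a cube is bounded above and away from zero, and the length scales are fixed or confined to a compact set. With one relevant covariate, we find the exact exponent at which the Bayes factor of the overfitted model diverges along a subsequence, for every bounded regression function. For $|x|$, $1/(1+x^2)$, the logistic function, or any other function that is not entire, this Bayes factor reaches $\exp(n^{1-o(1)})$. Consistency is possible only at entire functions of order at most two. This class contains almost all sample paths of the prior, and no smaller order would do. With several relevant covariates and fixed hyperparameters, independence is necessary and sufficient for consistency at all smooth functions.

The mechanism is as follows. At sample size $n$, a squared exponential prior behaves like polynomial regression of degree about $\log n/\log\log n$. The larger model can let the coefficients vary with an irrelevant covariate $z$. If the law of the relevant covariate $x$ changes with $z$, then so does the best polynomial approximation to $f(x)$, and the larger model fits better. A preference for the better approximation is familiar in misspecified parametric models \citep{Berk66}, although here both priors have $f$ in their $L_2$ support. The main difficulties are to show that no function outside the stated class escapes the effect, and that the gain exceeds the price the larger model pays for representing a function constant in $z$.

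Section \ref{sec:setup} describes the setup. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:illus} gives an illustration in which the failure occurs at most, or all, large sample sizes. Section \ref{sec:several} treats several relevant covariates, and Section \ref{sec:hyper} treats unknown hyperparameters. Section \ref{sec:summary} concludes. Auxiliary lemmas are proved in the Appendix.

\section{Setup for Bayes factor based variable selection}
\label{sec:setup}

Let $\bs_0\subsetneq\bs$ be two fixed sets of covariates. We write $x\in[-1,1]^d$ for the covariates in $\bs_0$ and $z\in[-1,1]^q$ for those in $\bs\setminus\bs_0$, where $d,q\geq1$.

\subsection{The true model}

The following assumptions are in force throughout.
\begin{itemize}
\item[(C1)] The pairs $(x_i,z_i)$, $i\geq1$, are independent, with a common density on $[-1,1]^{d+q}$ that is bounded above and below by positive constants.
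\item[(C2)] $y_i=f(x_i)+\epsilon_i$, where $f$ is a fixed bounded Borel function and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates.
\end{itemize}
Our negative results use one more assumption.
\begin{itemize}
\item[(C3)] $x$ and $z$ are not independent.
\end{itemize}

\subsection{The Gaussian process priors}

Fix $D_x=\mathrm{diag}(a_1,\dots,a_d)$ and $D_z=\mathrm{diag}(b_1,\dots,b_q)$ with positive diagonals. The models $\MM_0$ and $\MM_1$, for $\bs_0$ and $\bs$, assign zero-mean Gaussian process priors to the regression function, with respective covariance kernels
\[
e^{-(x-x')^TD_x(x-x')/2}\qquad\text{and}\qquad e^{-(x-x')^TD_x(x-x')/2}\,e^{-(z-z')^TD_z(z-z')/2}.
\]
A common process variance can be reduced to one by rescaling $y$. Until Section \ref{sec:hyper}, $\sigma^2$ is known.

Let $\HH_0$ and $\HH_1$ be the reproducing kernel Hilbert spaces of these kernels, and let $\HH_z$ be that of the factor in $z$, so that $\HH_1=\HH_0\otimes\HH_z$. Put $\phi(x)=\exp(-x^TD_xx/2)$. By \citet{SHS06}, $\HH_0$ consists of the functions $\phi F$ with $F=\sum_\alpha F_\alpha x^\alpha$ and
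\begin{equation}
\|\phi F\|_{\HH_0}^2=\sum_\alpha F_\alpha^2\,\alpha!/a^\alpha<\infty.
\label{eq:fock}
\end{equation}
The spaces $\HH_z$ and $\HH_1$ have the same description in their own variables. Let $V_k$ be the space of products of $\phi$ with polynomials of degree at most $k$ in each coordinate of $x$.

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L_2$ under the law of $(x,z)$. We write $|\cdot|_n$ and $\ip{\cdot}{\cdot}_n$ for their Euclidean counterparts in $\mathbb R^n$, identifying a function with its values at the first $n$ design points. The positive constants $c$ and $C$ do not depend on $n$ or on polynomial degrees, and $\ell_n$ denotes a nonrandom quantity bounded by a power of $\log n$. All three may change from line to line. ``Eventually'' means almost surely for all sufficiently large $n$.

\subsection{The Bayes factor for the irrelevant covariates}

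Let $\Sigma_j$ be the $n\times n$ kernel matrix of $\MM_j$. The marginal likelihood $\MM_j(y)$ is the $N_n(0,\sigma^2I_n+\Sigma_j)$ density at $y$, and $BF_n=\MM_1(y)/\MM_0(y)$. Consistency means that $BF_n\to0$ almost surely. For $t>0$ define
\[
Q_j(t)=\min_{h\in\HH_j}\Big\{|y-h|_n^2+\frac nt\|h\|_{\HH_j}^2\Big\},\qquad \Lambda_j=\log\det(I_n+\sigma^{-2}\Sigma_j).
\]
The standard identity $\sigma^2y^T(\sigma^2I_n+\Sigma_j)^{-1}y=Q_j(n/\sigma^2)$ (compare \citealp{SKF08}) gives
\begin{equation}
2\log BF_n=\sigma^{-2}\{Q_0(n/\sigma^2)-Q_1(n/\sigma^2)\}-\Lambda_1+\Lambda_0.
\label{eq:bf}
\end{equation}
We measure inconsistency by the \emph{divergence exponent}
\[
\EE=\limsup_n\frac{\log(1+\log^+BF_n)}{\log n}.
\]
If $\EE>0$, then $\log BF_n=n^{\EE+o(1)}$ along a subsequence.

\section{Almost sure divergence of the log-Bayes factor}
\label{sec:main}

We first reduce the problem to a deterministic one. Put $\delta_n=\exp(-\sqrt{\log n})$ and
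\[
R_j(t)=\min_{h\in\HH_j}\big\{\|f-h\|^2+t^{-1}\|h\|_{\HH_j}^2\big\}.
\]
For $0<\gamma<1$ and $M\geq1$, call the sample size $n$ \emph{$(\gamma,M)$-separating} if
\begin{equation}
(1-2\delta_n)R_0(Mn)-R_1(n/M)>n^{\gamma-1}.
\label{eq:sep}
\end{equation}

\begin{result}
\label{res:reduce}
Let $0<\gamma<1$ and $M\geq\max(\sigma^2,\sigma^{-2})$. Eventually,
\begin{itemize}
\item[(a)] $\log BF_n\leq C\{nR_0(n/M)+\delta_n^{-2}\}$;
\item[(b)] $\log BF_n\geq cn^\gamma$ whenever $n$ is $(\gamma,M)$-separating.
\end{itemize}
\end{result}

\begin{proof}
Let $n/M\leq t\leq Mn$. Comparison with $h=0$ shows that the minimizers in $Q_j(t)$ and $R_j(t)$ eventually have $\HH_j$-norm at most $C\sqrt n$. Since $|y-h|_n^2=|\epsilon|_n^2+2\ip{\epsilon}{f-h}_n+|f-h|_n^2$, Lemma \ref{lem:sample}(c) yields
\begin{equation}
\big|Q_j(t)-|\epsilon|_n^2-nR_j(t)\big|\leq\delta_nnR_j(t)+\delta_n^{-2}.
\label{eq:QR}
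\end{equation}
For separating $n$ we have $R_1(n/M)<R_0(Mn)$. Therefore
\begin{equation}
\begin{aligned}
Q_0(n/M)-Q_1(Mn)&\leq2nR_0(n/M)+2\delta_n^{-2},\\
Q_0(Mn)-Q_1(n/M)&\geq n^\gamma-2\delta_n^{-2}\qquad\text{if $n$ is $(\gamma,M)$-separating}.
\end{aligned}
\label{eq:Qdiff}
\end{equation}
Each $Q_j$ is nonincreasing in $t$, and $0\leq\Lambda_j\leq\ell_n$ by Lemma \ref{lem:sample}(d). As $\ell_n=o(\delta_n^{-2})$ and $\delta_n^{-2}=n^{o(1)}$, both claims follow from \eqref{eq:bf}.
\end{proof}

The space $\HH_z$ is dense in $C([-1,1]^q)$. Hence under (C3) we can fix $\psi\in\HH_z$ with $|\psi|\leq1$ such that
\begin{equation}
m(x)=E\{\psi(z)\mid x\}\quad\text{is not almost everywhere constant}.
\label{eq:m}
\end{equation}
Let $P_k$ be the Legendre polynomials, orthonormal for the uniform probability on $[-1,1]$, with leading coefficients $\kappa_k=\sqrt{2k+1}\,2^{-k}\binom{2k}{k}$. Put $\lambda_k(a)=a^k/(k!\,\kappa_k^2)$. Then
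\begin{equation}
\frac{\lambda_{k+1}(a)}{\lambda_k(a)}\sim\frac{a}{4k},\qquad\log\frac1{\lambda_k(a)}\sim k\log k.
\label{eq:lambda}
\end{equation}

For the rest of this section $d=1$, and $\lambda_k=\lambda_k(a_1)$. Let $w$ be the density of $x$, and let $p_k$ be the orthonormal polynomials, with positive leading coefficients, of the weight $\phi^2w$. The functions $e_k=\phi p_k$ form an orthonormal basis for the square integrable functions of $x$. Let $\Pi_k$ be the orthogonal projection onto $V_k$, and put
\[
f_k=\ip{f}{e_k},\qquad r_k=f-\Pi_kf,\qquad G_k=\|\Pi_k(m\,r_k)\|.
\]
The quantity $G_k^2$ will be a lower bound on the gain in fit from using $z$. Lemma \ref{lem:rkhs} gives
\begin{equation}
\|v\|_{\HH_0}\leq C\lambda_k^{-1/2}\|v\|\quad(v\in V_k),\qquad|\ip{h}{e_k}|\leq C\lambda_k^{1/2}\|h\|_{\HH_0}\quad(h\in\HH_0).
\label{eq:BJ}
\end{equation}
For the second bound, note that $|\ip{h}{e_k}|\leq\dist(h,V_{k-1})\leq C(\sum_{i\geq k}\lambda_i)^{1/2}\|h\|_{\HH_0}$, by the Legendre expansion of $h/\phi$ and Lemma \ref{lem:rkhs}(b).

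The next result compares the two models at indices $K$ where $f_K$ controls the other coefficients.

\begin{result}
\label{res:compare}
Fix $0<\theta<1$ and $C_0>0$. Let $K\to\infty$ along indices with $f_K\neq0$ and
\begin{equation}
f_k^2\leq C_0f_K^2\Big(\frac{\lambda_k}{\lambda_K}\Big)^\theta\ \ (k\leq K),\qquad f_k^2\leq C_0f_K^2\ \ (k\geq K),\qquad\|r_{K-1}\|^2\leq C_0K^2f_K^2.
\label{eq:dom}
\end{equation}
Let $J\in\{K-1,K\}$ and $t>0$ depend on $K$.
\begin{itemize}
\item[(a)] If $t\lambda_J/K\to0$, then $R_0(t)\geq\|r_J\|^2-o(f_K^2)$.
\item[(b)] If $t\lambda_J/\{K^\theta(\log K)^q\}\to\infty$, then $R_1(t)\leq\|r_J\|^2-\{1-o(1)\}G_J^2+o(f_K^2)$.
\end{itemize}
\end{result}

\begin{proof}
(a) For $h\in\HH_0$ we have $\|f-h\|^2\geq\|(I-\Pi_J)(f-h)\|^2\geq\|r_J\|^2-2\ip{r_J}{h}$. By \eqref{eq:BJ} and the second condition in \eqref{eq:dom},
\[
|\ip{r_J}{h}|\leq C\|h\|_{\HH_0}\sum_{k>J}|f_k|\lambda_k^{1/2}\leq C|f_K|\lambda_{J+1}^{1/2}\|h\|_{\HH_0}.
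\]
Minimizing over $\|h\|_{\HH_0}$ gives $R_0(t)\geq\|r_J\|^2-Ct\lambda_{J+1}f_K^2$, and $t\lambda_{J+1}\to0$ by \eqref{eq:lambda}.

(b) For $k\leq J$ put $\eta_k=K^{-3}(\lambda_K/\lambda_k)^{\theta/2}$. For large $K$ we have $\eta_k\leq1$ and $1+\log(1/\eta_k)\leq C(K-k+1)\log K$. By Lemma \ref{lem:rkhs}(c) there are $u_k\in\HH_z$ with
\[
\|u_k-1\|_\infty\leq\eta_k,\qquad\|u_k\|_{\HH_z}^2\leq C\{(K-k+1)\log K\}^q.
\]
Put $v=\Pi_J(m\,r_J)$ and
\[
h(x,z)=\sum_{k\leq J}f_ke_k(x)u_k(z)+v(x)\psi(z).
\]
Since $\ip{r_J}{v\psi}=\ip{m\,r_J}{v}=G_J^2$ and $|\psi|\leq1$,
\[
\|r_J-v\psi\|^2\leq\|r_J\|^2-G_J^2.
\]
The function $f-h$ differs from $r_J-v\psi$ by $\sum_{k\leq J}f_ke_k(1-u_k)$, whose norm is at most $\sum_{k\leq J}|f_k|\eta_k\leq CK^{-2}|f_K|$. As $\|r_J\|\leq CK|f_K|$, it follows that
\[
\|f-h\|^2\leq\|r_J\|^2-G_J^2+CK^{-1}f_K^2.
\]
By \eqref{eq:BJ}, $\|v\psi\|_{\HH_1}^2\leq CG_J^2/\lambda_J$. By \eqref{eq:BJ} and \eqref{eq:dom}, the sum in the definition of $h$ has $\HH_1$-norm at most
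\[
C|f_K|\lambda_K^{-\theta/2}(\log K)^{q/2}\sum_{k\leq J}\lambda_k^{-(1-\theta)/2}(K-k+1)^{q/2}\leq C|f_K|(\log K)^{q/2}\Big(\frac{\lambda_J}{\lambda_K}\Big)^{\theta/2}\lambda_J^{-1/2},
\]
where we used $\lambda_J/\lambda_k\leq C2^{-(J-k)}$. Finally $\lambda_J/\lambda_K\leq CK$, so that
\[
t^{-1}\|h\|_{\HH_1}^2\leq C\,\frac{G_J^2+f_K^2K^\theta(\log K)^q}{t\lambda_J}=o(G_J^2)+o(f_K^2).\qedhere
\]
\end{proof}

If $f$ agrees almost everywhere on $[-1,1]$ with an entire function $\tilde f$, let $\ord(f)$ be the order of $\tilde f$, that is, the infimum of those $\nu>0$ for which $\tilde f(\zeta)=O(\exp|\zeta|^\nu)$ on $\mathbb C$. Otherwise put $\ord(f)=\infty$. The link between order and polynomial approximation used below is classical; see \citet{Varga68}. We now show that the indices required by Result \ref{res:compare} exist, however irregular the coefficients of $f$ may be.

\begin{result}
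\label{res:select}
Let $2/\ord(f)<\theta<1$. There is a constant $C_0$ such that infinitely many $K$ satisfy both \eqref{eq:dom} and $f_K^2\geq\lambda_K^\theta$.
\end{result}

\begin{proof}
The Legendre coefficients of $p_k$ are bounded, and $|P_i(\zeta)|\leq\kappa_i(1+|\zeta|)^i$. Hence $|p_k(\zeta)|\leq C^{k+1}(1+|\zeta|)^k$. If $f_k^2/(k^2\lambda_k^\theta)$ were bounded over $k\geq1$, then $f/\phi=\sum_kf_kp_k$ would extend to an entire function bounded by
\[
\sum_kC^{k+1}(1+|\zeta|)^k(k!)^{-\theta/2}\leq C\exp(C|\zeta|^{2/\theta}).
\]
Since $\phi$ has order $2<2/\theta$, this would give $\ord(f)\leq2/\theta$. So the ratio is unbounded.

Fix $k_0\geq2$ such that $k^2\lambda_k^\theta$, and hence $\lambda_k$, is decreasing for $k\geq k_0$. Given $A\geq2$, choose $K_1\geq k_0$ with $f_{K_1}^2\geq AK_1^2\lambda_{K_1}^\theta$. Put $S_k=\|r_{k-1}\|^2=\sum_{i\geq k}f_i^2$. Whenever $f_k^2<S_k/k^2$ we have $S_{k+1}\geq(1-k^{-2})S_k$. As $\prod_{k\geq2}(1-k^{-2})=1/2$ and $S_k\to0$, there is a first $K_2\geq K_1$ with $f_{K_2}^2\geq S_{K_2}/K_2^2$, and $S_{K_2}\geq S_{K_1}/2$. Thus
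\[
S_{K_2}\leq K_2^2f_{K_2}^2,\qquad f_{K_2}^2\geq\frac{AK_1^2\lambda_{K_1}^\theta}{2K_2^2}\geq\frac A2\lambda_{K_2}^\theta.
\]

Let $K$ maximize $f_k^2/\lambda_{\min(k,K_2)}^\theta$ over $k\geq0$. The maximum exists because $f_k\to0$, and it is at least $A/2$. Hence $K\to\infty$ as $A\to\infty$, and we may assume that $K\geq k_0$. Then $f_K^2\geq\lambda_K^\theta$, and for every $k$,
\[
f_k^2\leq f_K^2\Big(\frac{\lambda_{\min(k,K_2)}}{\lambda_{\min(K,K_2)}}\Big)^\theta.
\]
The ratio in parentheses is at most $\lambda_k/\lambda_K$ for $k\leq K$, and at most $1$ for $k\geq K$. This gives the first two conditions in \eqref{eq:dom}. If $K\geq K_2$, then $S_K\leq S_{K_2}\leq K_2^2f_{K_2}^2\leq K^2f_K^2$. If $K<K_2$, then
\[
S_K\leq f_K^2\sum_{k\geq K}\Big(\frac{\lambda_k}{\lambda_K}\Big)^\theta+K_2^2f_K^2\Big(\frac{\lambda_{K_2}}{\lambda_K}\Big)^\theta\leq(C+K^2)f_K^2.
\]
This gives the third condition, with a constant free of $A$.
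\end{proof}

\begin{theorem}[Main theorem]
\label{thm:main}
Assume (C1)--(C3) with $d=1$. For every bounded Borel function $f$,
\[
\EE=1-\frac{2}{\max\{\ord(f),2\}}\qquad\text{almost surely}.
\]
In particular, $\limsup_nBF_n=\infty$ almost surely unless $f$ agrees almost everywhere with an entire function of order at most two.
\end{theorem}

\begin{proof}
Fix $M$ as in Result \ref{res:reduce}.

\emph{Lower bound.} We may assume that $\ord(f)>2$. Take $\theta$ and $K\to\infty$ as in Result \ref{res:select}. By \eqref{eq:m} there is $l\geq1$ such that the Chebyshev coefficient $\widehat m(l)$, defined in Result \ref{res:op}, is nonzero. Since $r_{K-1}-r_K=f_Ke_K$ and $e_{K-l}\in V_{K-1}\subset V_K$,
\[
G_{K-1}+G_K\geq\big|\ip{m\,r_{K-1}}{e_{K-l}}-\ip{m\,r_K}{e_{K-l}}\big|=|f_K|\,|\ip{m\,e_K}{e_{K-l}}|.
\]
By Result \ref{res:op}(a), the last inner product tends to $\widehat m(l)$. So $G_J\geq c|f_K|$ for at least one $J\in\{K-1,K\}$.

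For this $J$ take $n=\lfloor K/(\lambda_J\log K)\rfloor$. Then $\log n\sim\log(1/\lambda_K)\sim K\log K$, so $\delta_n\|r_J\|^2\leq C\delta_nK^2f_K^2=o(f_K^2)$. Result \ref{res:compare}(a) applies with $t=Mn$, and Result \ref{res:compare}(b) with $t=n/M$. Therefore
\[
(1-2\delta_n)R_0(Mn)-R_1(n/M)\geq cf_K^2\geq c\lambda_K^\theta=n^{-\theta+o(1)}.
\]
For each $\gamma\in(0,1-\theta)$, infinitely many $n$ are thus $(\gamma,M)$-separating, and $\EE\geq\gamma$ almost surely by Result \ref{res:reduce}(b). Now let $\theta$ decrease to $2/\ord(f)$.

\emph{Upper bound.} Result \ref{res:reduce}(a) and $R_0\leq\|f\|^2$ give $\EE\leq1$. Suppose that $\max\{\ord(f),2\}<\nu<\infty$. Then $F=f/\phi$ has order less than $\nu$, so its Taylor coefficients satisfy $F_k^2\leq C(k!)^{-2/\nu}$. Let $K$ be the largest integer with $K!\leq t$, and let $h=\phi\sum_{k\leq K}F_kx^k$. Then $\|f-h\|^2\leq Ct^{-2/\nu}$, and by \eqref{eq:fock},
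\[
\|h\|_{\HH_0}^2\leq C^Kt^{1-2/\nu}=t^{1-2/\nu+o(1)}.
\]
Hence $R_0(t)\leq t^{-2/\nu+o(1)}$, and Result \ref{res:reduce}(a) gives $\EE\leq1-2/\nu$. Let $\nu$ decrease to $\max\{\ord(f),2\}$.
\end{proof}

\begin{remark}
The separating sample sizes are not random, so consistency in probability fails too. Under any fixed prior on subsets that gives $\bs$ positive weight, the posterior probability of $\bs_0$ tends to zero along these sample sizes. The exponent does not depend on the strength of the dependence or on the length scales. For example, it equals $1$ for the logistic function and $1/3$ for $\exp(x^3)$.
\end{remark}

\begin{remark}
\label{rem:doob}
The order two cannot be lowered. Draw $f$ from the prior of $\MM_0$. The infinite data sequence determines the regression function, which almost surely depends on $z$ under $\MM_1$ and does not under $\MM_0$. The two laws of the data are therefore mutually singular, and their likelihood ratio $BF_n$ tends to zero almost surely. By Fubini's theorem, consistency holds at prior-almost every $f$, as in \citet{Doob49}.

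Such an $f$ has the form $\phi(x)\sum_k\xi_k(\sqrt{a_1}\,x)^k/\sqrt{k!}$ with independent standard normal $\xi_k$, so it is entire of order at most two. For real $u$, the variable $\operatorname{Re}f(\mathrm iu)$ is centred normal with variance $e^{a_1u^2}\cosh(a_1u^2)$. By the Borel--Cantelli lemma, $|f(\mathrm iu)|\geq e^{a_1u^2/2}$ for all large integers $u$. So the order is exactly two.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} does not contradict Theorem 3 of \citet{MB18}. That theorem averages over $f$, and its assumption (A4) asks for bounded row sums of the kernel matrix. On a cube of fixed dimension these sums grow linearly in $n$. Our theorem shows that their conclusion has no extension to a fixed dimension and a fixed $f$ with $\ord(f)>2$ under (C3), even if their exponential rate is given up. Section \ref{sec:hyper} shows that their linear mean does not change this.
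\end{remark}

\section{Illustration: a regression function with a pole}
\label{sec:illus}

Theorem \ref{thm:main} concerns a subsequence of sample sizes. We now show that the failure need not be rare. Let $d=1$, assume (C3), and take
\[
f(x)=\frac1{x_0-x},\qquad x_0>1,\qquad\rho=x_0-\sqrt{x_0^2-1}\in(0,1).
\]

Write $f/\phi=\{\phi(x_0)(x_0-x)\}^{-1}+g(x)$, where $g$ is entire. The contribution of $g$ to $f_k$ is $O(\varepsilon^k)$ for every $\varepsilon>0$, because $p_k$ is orthogonal to its Taylor polynomial of degree $k-1$. Orthogonality to $\{p_k(x_0)-p_k(x)\}/(x_0-x)$ gives
\[
\int\frac{p_k(x)}{x_0-x}\,\phi^2w\,dx=\frac1{p_k(x_0)}\int\frac{p_k(x)^2}{x_0-x}\,\phi^2w\,dx.
\]
By Result \ref{res:op}, the integral on the right has a positive limit, and $p_k(x_0)/p_{k+1}(x_0)\to\rho$. Hence $f_{k+1}/f_k\to\rho$. Consequently, for each $\theta\in(0,1)$, all large $K$ satisfy \eqref{eq:dom} with a suitable $C_0$.

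For fixed $i\geq0$, Result \ref{res:op}(a) and dominated convergence give
\[
\frac{\ip{m\,r_K}{e_{K-i}}}{f_K}=\sum_{j\geq1}\frac{f_{K+j}}{f_K}\ip{m\,e_{K+j}}{e_{K-i}}\longrightarrow s_i:=\sum_{j\geq1}\rho^j\,\widehat m(i+j).
\]
Thus $\liminf_KG_K^2/f_K^2\geq\Gamma:=\sum_{i\geq0}s_i^2$. Since $s_i=\rho\{\widehat m(i+1)+s_{i+1}\}$ and $m$ is not constant, $\Gamma>0$.

\paragraph{Most sample sizes.} Fix $\theta<1/3$ and $M\geq1$, and let $I_K=\{n:K^{2\theta}\leq n\lambda_K\leq K^{1-\theta}\}$. For $n\in I_K$, Result \ref{res:compare} with $J=K$ shows that the left side of \eqref{eq:sep} is at least $\{\Gamma-o(1)\}f_K^2$. Here $f_K^2=e^{-O(K)}=n^{-o(1)}$. So for every $\gamma<1$, all large $n\in\bigcup_KI_K$ are $(\gamma,M)$-separating.

Recall that a set $I$ has logarithmic density $\lim_N(\log N)^{-1}\sum_{n\in I,\,n\leq N}1/n$, when this limit exists. The sets $I_K$ are disjoint for large $K$, and $\sum_{n\in I_K}1/n\sim(1-3\theta)\log K$. By \eqref{eq:lambda}, their union has logarithmic density $1-3\theta$, and $\theta$ is arbitrarily small.

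\paragraph{All sample sizes.} Suppose that $\Gamma>\rho^2$. Given any large $n$, let $K$ be the largest index with $n\lambda_K\geq K^{1/2}$, so that $n\lambda_{K+1}<(K+1)^{1/2}$. Apply Result \ref{res:compare} with $\theta=1/4$, using part (a) at the index $K+1$ and part (b) at the index $K$. We obtain
\[
R_0(Mn)\geq\|r_K\|^2-\{\rho^2+o(1)\}f_K^2,\qquad R_1(n/M)\leq\|r_K\|^2-\{\Gamma-o(1)\}f_K^2.
\]
Hence, for every $\gamma<1$, all large $n$ are $(\gamma,M)$-separating.

To arrange that $\Gamma>\rho^2$, let $q=1$ and give $(x,z)$ the density
\begin{equation}
\tfrac14\{1+\eta\,z\,T_l(x)\},\qquad0<\eta<1,\quad l\geq1,
\label{eq:density}
\end{equation}
where $T_l$ is the Chebyshev polynomial of degree $l$. By approximating the function $z$, we can choose $\psi\in\HH_z$ with $|\psi|\leq1$ and $\frac12\int z\psi(z)\,dz\geq\frac14$. Then $\widehat m(l)\geq\eta/8$, and $\widehat m(i)=0$ for the other $i\geq1$. Thus $\Gamma\geq(\eta^2/64)\sum_{j=1}^l\rho^{2j}$.

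Together with Result \ref{res:reduce}, these calculations prove the following theorem.

\begin{theorem}
\label{thm:pole}
Assume (C1)--(C3) with $d=1$ and $f(x)=1/(x_0-x)$, where $x_0>1$.
\begin{itemize}
\item[(a)] For every $\gamma<1$, the set $\{n:\log BF_n\geq n^\gamma\}$ almost surely has logarithmic density one.
\item[(b)] If the design density is \eqref{eq:density} and $\eta^2\sum_{j=0}^{l-1}\rho^{2j}>64$, then $\log BF_n=n^{1-o(1)}$ almost surely. In particular, $BF_n\to\infty$.
\end{itemize}
\end{theorem}

For any $\eta>0$, the condition in (b) holds when $l>64/\eta^2$ and $x_0$ is close enough to $1$. So the design can be arbitrarily close to uniform.

\section{The case with several relevant covariates}
\label{sec:several}

We now allow any $d\geq1$. The category argument below follows the idea of \citet{Freedman65}.

\begin{theorem}
\label{thm:dichotomy}
Assume (C1) and (C2).
\begin{itemize}
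\item[(a)] Suppose that $x$ and $z$ are independent, and that $d=1$ or $f\in C^{d-1}([-1,1]^d)$. Then there is $c>0$ such that, eventually,
\[
\log BF_n\leq-c\,\frac{(\log n)^{d+q+1}}{(\log\log n)^{d+q}}.
\]
\item[(b)] Suppose that (C3) holds, and let $r\in\{0,1,\dots,\infty\}$. There is a dense $G_\delta$ subset of $C^r([-1,1]^d)$ such that $\EE=1$ almost surely for each $f$ in this subset.
\end{itemize}
Hence the Bayes factor is consistent at every $f\in C^\infty([-1,1]^d)$ if and only if $x$ and $z$ are independent.
\end{theorem}

\begin{proof}[Proof of (a)]
We use $L\asymp\log n/\log\log n$, the space $U_n$ and the truncation $h\mapsto h^L$ of Lemma \ref{lem:trunc}. Write $Q_j$ for $Q_j(n/\sigma^2)$. By \eqref{eq:bf} and Lemma \ref{lem:sample}(d), it suffices to show that $Q_0-Q_1\leq o(L^{d+q}\log n)$ almost surely.

Let $\hat h\in\HH_0$ and $h\in\HH_1$ be the minimizers in $Q_0$ and $Q_1$. Let $\bar h(x)$ be the average of $h(x,z)$ over the law of $z$. Averaging is a functional of norm at most one on $\HH_z$, so $\|\bar h\|_{\HH_0}\leq\|h\|_{\HH_1}$. Since $\hat h$ minimizes a quadratic functional,
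\[
|y-\bar h|_n^2+\sigma^2\|\bar h\|_{\HH_0}^2\geq Q_0+|\bar h-\hat h|_n^2.
\]
Expanding $|y-h|_n^2$ about $\bar h$ now gives
\[
Q_1\geq Q_0+|h-\hat h|_n^2-2\ip{y-\hat h}{h-\bar h}_n.
\]

Let $U_n^\circ$ consist of the elements of $U_n$ whose average over $z$ vanishes, and let $g\in U_n^\circ$ be $h^L$ minus its average over $z$. By independence, $g$ is orthogonal to all functions of $x$. So Lemma \ref{lem:sample}(a) gives $|h^L-\hat h^L|_n^2\geq n\|g\|^2/2$. The norms of $h$ and $\hat h$ are $O(\sqrt n)$, so truncation changes the last display by $o(1)$. Therefore
\begin{equation}
Q_0-Q_1\leq2\,\Xi(y-\hat h)+o(1),\qquad\text{where}\quad\Xi(u)=\sup_{g\in U_n^\circ,\ \|g\|=1}\frac{\ip{u}{g}_n^2}{n}.
\label{eq:Xi}
\end{equation}
Put $\Delta=f-\hat h$. Then $\Xi(y-\hat h)\leq2\,\Xi(\epsilon)+2\,\Xi(\Delta)$, and $\Xi(\epsilon)=O(L^{d+q}+\log n)$ by Lemma \ref{lem:sample}(b).

We need two bounds on $\Delta$. First, $|\hat h|_n\leq2|y|_n\leq C\sqrt n$, so Lemmas \ref{lem:trunc} and \ref{lem:sample}(a) give $\|\Delta\|_\infty\leq\ell_n$ eventually. Second, $|y-\hat h|_n^2\leq Q_0$, so \eqref{eq:QR} and Lemma \ref{lem:sample}(c) give
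\[
|\Delta|_n^2\leq C\{nR_0(n/\sigma^2)+\delta_n^{-2}\}.
\]
For the degree $k\asymp L$ of Lemma \ref{lem:trunc}(c), we have $R_0(n/\sigma^2)\leq\dist(f,V_k)^2+Cn^{-1/2}$. This distance always tends to zero. For $d\geq2$ it is $O(k^{1-d})$, by Jackson's theorem applied to $f/\phi\in C^{d-1}$. In both cases $|\Delta|_n^2/n=o(L^{1-d})$.

Let $\{\Phi_\alpha\}$ be an orthonormal basis of $V_L$. Let $\mathcal S$ be the unit sphere in the space of mean-zero polynomials in $z$ of degree at most $L$ in each coordinate. Then
\[
\Xi(\Delta)=\sum_\alpha\sup_{\chi\in\mathcal S}\Big\{n^{-1/2}\sum_{i=1}^n\Delta(x_i)\Phi_\alpha(x_i)\chi(z_i)\Big\}^2.
\]
Condition on $(x_i,y_i)_{i\leq n}$, which determine $\Delta$, and suppose that $\|\Delta\|_\infty\leq\ell_n$. The expression in braces is a sum of independent centred variables, each bounded by $\ell_nn^{-1/2}$, with total variance $v_\alpha=n^{-1}\sum_i\Delta(x_i)^2\Phi_\alpha(x_i)^2$. Apply Bernstein's inequality for every $\alpha$ and every point of a $1/2$-net of $\mathcal S$ of size at most $5^{(L+1)^q}$. With conditional probability at least $1-n^{-2}$, each supremum is at most $C(L^q+\log n)v_\alpha+\ell_n/n$.

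By Lemma \ref{lem:trunc}(a), $\sum_\alpha\Phi_\alpha^2\leq CL^{2d}$. Also $L^q+\log n\leq CL^{q-1}\log n$. Hence, eventually,
\[
\Xi(\Delta)\leq CL^{2d+q-1}(\log n)\,|\Delta|_n^2/n+o(1)=o(L^{d+q}\log n).
\]
Substitution in \eqref{eq:Xi} completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
We write $R_j(t;f)$ to show the dependence on $f$. Its square root is the distance from $(f,0)$ to the subspace $\{(h,h/\sqrt t):h\in\HH_j\}$ of $L_2\oplus\HH_j$. It is therefore a seminorm in $f$, bounded by $\|f\|$. So for fixed $\gamma$, $M$ and $N$, the set $\mathcal O$ of functions having a $(\gamma,M)$-separating $n\geq N$ is open in $C^r$. We show that $\mathcal O$ is dense. Baire's theorem, applied over rational $\gamma$ and integers $M,N$, and Result \ref{res:reduce} then prove the claim.

Let $\mu$ be the uniform probability on $[-1,1]^d$, and now let $w$ be the density of $x$ with respect to $\mu$. For a multi-index $\alpha$, put $P_\alpha=\prod_jP_{\alpha_j}$ and $\lambda_\alpha=\prod_j\lambda_{\alpha_j}(a_j)$. Let $\omega_d$ be the product of $d$ arcsine laws. By \eqref{eq:m} there is a multi-index $i\neq0$ with $\widehat m(i):=\int m\prod_jT_{i_j}\,d\omega_d\neq0$. For large $k$ put
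\[
\alpha=(k,\dots,k),\qquad n=\lfloor k^{-1/2}/\lambda_\alpha\rfloor,\qquad g_k^*=P_\alpha/(\phi w),\qquad v_k=\phi P_{\alpha-i}.
\]
The norms $\|g_k^*\|$ and $\|v_k\|$ are bounded. Since $\ip{g_k^*}{\phi F}=\int FP_\alpha\,d\mu$, Lemma \ref{lem:rkhs}(b) gives
\[
R_0(Mn;g_k^*)\geq\|g_k^*\|^2-CMn\lambda_\alpha=\|g_k^*\|^2-o(1).
\]
On the other hand,
\[
\ip{g_k^*}{v_k\psi}=\int m\,P_\alpha P_{\alpha-i}\,d\mu\longrightarrow\widehat m(i).
\]
If $m$ is a product of bounded functions of one variable, this convergence is Result \ref{res:op}(a). It extends to all bounded $m$, because such products span a dense subspace of $L_1(\omega_d)$ and $|P_\alpha P_{\alpha-i}|\,d\mu\leq C\,d\omega_d$ by Result \ref{res:op}(c).

Lemma \ref{lem:rkhs}(a) and \eqref{eq:lambda} give $\|v_k\psi\|_{\HH_1}^2\leq C/(k\lambda_\alpha)=o(n)$. Taking $h$ to be a small fixed multiple of $v_k\psi$, of the appropriate sign, we obtain $R_1(n/M;g_k^*)\leq\|g_k^*\|^2-c$. Consequently, for some $c_1>0$ and all large $k$,
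\begin{equation}
\sqrt{R_0(Mn;g_k^*)}-\sqrt{R_1(n/M;g_k^*)}\geq c_1.
\label{eq:gap}
\end{equation}

To make $g_k^*$ smooth, choose a fixed polynomial $u$ close to $1/(\phi^2w)$ in $L_2(\omega_d)$, and put $g_k=\phi uP_\alpha$. By Result \ref{res:op}(c), we can ensure that $\|g_k-g_k^*\|\leq c_1/4$ for all $k$. Then \eqref{eq:gap} holds for $g_k$ with $c_1/2$ in place of $c_1$.

The union of the spaces $V_k$ is dense in $C^r$. Fix $f^0$ in this union. Taking $h=f^0$ in $R_0$, and $f^0$ times the approximation to $1$ from Lemma \ref{lem:rkhs}(c) in $R_1$, shows that $R_0(Mn;f^0)$ and $R_1(n/M;f^0)$ are at most $\ell_n/n$. Put $\varepsilon=(1-\gamma)/4$ and $f=f^0+n^{-\varepsilon}g_k$. By the triangle inequality for the two seminorms,
\[
R_0(Mn;f)-R_1(n/M;f)\geq cn^{-2\varepsilon},\qquad R_0(Mn;f)\leq Cn^{-2\varepsilon}.
\]
So $f\in\mathcal O$ for large $k$. By Markov's inequality for polynomials, each derivative of $g_k$ grows at most polynomially in $k$, whereas $\log n\sim dk\log k$. Hence $f\to f^0$ in $C^r$ as $k\to\infty$.
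\end{proof}

\section{The case with unknown hyperparameters}
\label{sec:hyper}

We now add the linear mean and Zellner $g$-prior used by \citet{MB18}, and integrate over the hyperparameters. Let $X_j$ be the design matrix of $\MM_j$, and let $\mathsf P_j$ be the projection onto its column space. Given $\vartheta$, let $\MM_j(y\mid\vartheta)$ be the density of
\begin{equation}
N_n\big(X_j\beta_j^0,\ \tilde\sigma^2I_n+g\,\mathsf P_j+\tau^2\Sigma_j\big).
\label{eq:full}
\end{equation}
Here $\beta_j^0$ is a fixed vector, and $\vartheta$ consists of $\tilde\sigma^2$, $\tau^2$, $g$ and the diagonal elements of $D_x$ and, for $j=1$, of $D_z$. We assume the following.
\begin{itemize}
\item[(C4)] Under $\MM_j$, the prior of $\vartheta$ is supported on a product $\Theta_j$ of compact intervals, and has a density bounded below by a positive constant. Intervals may be single points, in which case the density refers to the other coordinates. The interval for $g$ lies in $[0,\infty)$ and the others lie in $(0,\infty)$. The two models use the same intervals for $\tilde\sigma^2$ and for $D_x$.
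\end{itemize}
Let $IBF_n$ be the ratio of the integrated likelihoods of $\MM_1$ and $\MM_0$. Define $\HH_j$, $Q_j$ and $R_j$ using the upper endpoints for $D_x$ and $D_z$.

We first record two facts about these spaces. On $\Theta_j$, the spectral density of the kernel is at most a constant times that of the kernel at the upper endpoints. So the space $\HH_j(\vartheta)$ of the former kernel is contained in $\HH_j$, and $\|h\|_{\HH_j}\leq C\|h\|_{\HH_j(\vartheta)}$. Also, each linear function with bounded coefficients $\beta$ is uniformly within $C/n$ of some $h_\beta\in\HH_j$ with $\|h_\beta\|_{\HH_j}\leq\ell_n$. To see this, multiply it by the approximation to $1$ from Lemma \ref{lem:rkhs}(c), which has degree $O(\log n)$, and use \eqref{eq:fock}.

Next, $-2\log\MM_j(y\mid\vartheta)$ is the sum of $n\log(2\pi\tilde\sigma^2)$, a nonnegative log-determinant, and $\tilde\sigma^{-2}$ times
\begin{equation}
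\min_{\beta,h}\Big\{|y-X_j\beta-h|_n^2+\frac{\tilde\sigma^2}{g}|X_j(\beta-\beta_j^0)|_n^2+\frac{\tilde\sigma^2}{\tau^2}\|h\|_{\HH_j(\vartheta)}^2\Big\},
\label{eq:var}
\end{equation}
where $\beta=\beta_j^0$ if $g=0$. The minimum is eventually at most $Cn$, and $X_j^TX_j/n$ has a positive definite limit. So the minimizing $\beta$ is bounded. Replace $X_j\beta$ by $h_\beta$, and use $2\|h\|_{\HH_j}^2\geq\|h+h_\beta\|_{\HH_j}^2-\ell_n$. For a sufficiently large fixed $M$ we find that, eventually and for all $\vartheta\in\Theta_j$,
\begin{equation}
-2\log\MM_j(y\mid\vartheta)\geq n\log(2\pi\tilde\sigma^2)+\tilde\sigma^{-2}Q_j(Mn)-\ell_n.
\label{eq:low}
\end{equation}

Conversely, let $D_x$ and $D_z$ be at their upper endpoints, and let $h^*$ be the minimizer in $Q_j(n/M)$. Take $\beta=\beta_j^0$ and $h=h^*-h_{\beta_j^0}$ in \eqref{eq:var}. The log-determinant is at most $\ell_n$, by Lemma \ref{lem:sample}(d) and because $\mathsf P_j$ has bounded rank. For $M$ large enough, we obtain at all such $\vartheta$ that
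\begin{equation}
-2\log\MM_j(y\mid\vartheta)\leq n\log(2\pi\tilde\sigma^2)+\tilde\sigma^{-2}Q_j(n/M)+\ell_n.
\label{eq:up}
\end{equation}

The covariance matrix in \eqref{eq:full} is at least $cI_n$, and its partial derivatives in $\vartheta$ have operator norm at most $Cn$. Hence the gradient of $\log\MM_j(y\mid\vartheta)$ is eventually bounded by $n^C$ on $\Theta_j$. By (C4), the integrated likelihood of $\MM_j$ then lies between $n^{-C}$ and $1$ times $\max_\vartheta\MM_j(y\mid\vartheta)$.

Apply \eqref{eq:low} at the maximizer for one model, and \eqref{eq:up} for the other model at the same value of $\tilde\sigma^2$. Doing this in both directions gives
\[
\frac{Q_0(Mn)-Q_1(n/M)}{2\sigma_1^2}-\ell_n\leq\log IBF_n\leq\frac{Q_0(n/M)-Q_1(Mn)}{2\sigma_2^2}+\ell_n,
\]
for some $\sigma_1^2$ and $\sigma_2^2$ in the interval for $\tilde\sigma^2$. By \eqref{eq:Qdiff}, Result \ref{res:reduce} holds for $IBF_n$ when $M$ is large enough. Our proofs of divergence, and of the matching upper bound, used the Bayes factor only through that result and allowed any fixed $M$. We have therefore proved the following theorem.

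\begin{theorem}
\label{thm:hyper}
For the models \eqref{eq:full} under (C4), Theorems \ref{thm:main}, \ref{thm:pole} and \ref{thm:dichotomy}(b) hold with $IBF_n$ in place of $BF_n$.
\end{theorem}

\begin{remark}
The same three conclusions hold for a conjugate prior, with zero mean, fixed length scales, covariance matrix $\tilde\sigma^2(I_n+\Sigma_j)$, and an inverse gamma law with parameters $\alpha_0,\beta_0>0$ for $\tilde\sigma^2$. The log-Bayes factor is then
\[
\Big(\alpha_0+\frac n2\Big)\log\frac{Q_0(n)+2\beta_0}{Q_1(n)+2\beta_0}+O(\ell_n).
\]
By \eqref{eq:QR}, both $Q_j(n)$ eventually lie between $cn$ and $Cn$. The first term is therefore $Q_0(n)-Q_1(n)$ times a factor between two positive constants, and \eqref{eq:Qdiff} again yields Result \ref{res:reduce}.
\end{remark}

\section{Summary, conclusion and future direction}
\label{sec:summary}

We have studied squared exponential priors with fixed or compactly supported length scales, in a fixed dimension and under (C1) and (C2). With one relevant covariate and dependent irrelevant ones, consistency for almost every draw from the prior does not extend to any function outside the entire functions of order at most two. The order of $f$ determines the exact exponent of the evidence for the wrong model. In any dimension, with fixed hyperparameters, independence is precisely the condition for consistency at all smooth functions.

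Three questions remain. When $\ord(f)\leq2$, Theorem \ref{thm:main} gives only $\log BF_n\leq n^{o(1)}$, and does not decide consistency at an individual $f$. For $d\geq2$ we prove failure at a generic function and do not classify all functions. Finally, our argument uses the growing gaps in \eqref{eq:lambda}, so it does not cover priors that allow arbitrarily short length scales, such as that of \citet{JT21}.

\appendix
\section{Appendix}

We use three published facts about orthogonal polynomials. Let $\omega$ be the arcsine law, with density $\pi^{-1}(1-u^2)^{-1/2}$ on $(-1,1)$, and let $T_l(\cos\varphi)=\cos l\varphi$.

\begin{result}
\label{res:op}
Let $W$ be a measurable weight on $[-1,1]$, bounded above and below by positive constants, with orthonormal polynomials $p_k$ having positive leading coefficients.
\begin{itemize}
\item[(a)] \citep{MNT87} For each bounded measurable $g$ and each integer $l\geq0$,
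\[
\int g\,p_k\,p_{k+l}\,W\,du\longrightarrow\widehat g(l):=\int g\,T_l\,d\omega\qquad\text{as }k\to\infty.
\]
\item[(b)] \citep[Theorem 12.1.2]{Szego75} For $u>1$, $p_{k+1}(u)/p_k(u)\to u+\sqrt{u^2-1}$.
\item[(c)] \citep[Theorem 7.3.3]{Szego75} The Legendre polynomials satisfy $P_k(u)^2\leq C(1-u^2)^{-1/2}$ for all $k$ and $|u|<1$.
\end{itemize}
\end{result}

Below, $\mu$ is the uniform probability on the cube, $P_\alpha=\prod_jP_{\alpha_j}$, and $\lambda_\alpha=\prod_j\lambda_{\alpha_j}(a_j)$.

\begin{lemma}
\label{lem:rkhs}
The following statements hold for $\HH_0$, and likewise for $\HH_z$ and $\HH_1$ with their own variables, dimensions and Gaussian factors.
\begin{itemize}
\item[(a)] $\|\phi P_\alpha\|_{\HH_0}^2\leq C/\lambda_\alpha$, and $\|v\|_{\HH_0}^2\leq C\|v\|^2/\lambda_{(k,\dots,k)}$ for $v\in V_k$.
\item[(b)] $(\int FP_\alpha\,d\mu)^2\leq C\lambda_\alpha\|\phi F\|_{\HH_0}^2$.
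\item[(c)] For $0<\eta\leq1$ there are $k\leq C\{1+\log(1/\eta)\}$ and $u\in V_k$ with $\|u-1\|_\infty\leq\eta$ and $\|u\|_{\HH_0}^2\leq C\{1+\log(1/\eta)\}^d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In one variable, the sum in \eqref{eq:fock} equals $(a/\pi)\int_{\mathbb C}|F(\zeta)|^2e^{-a|\zeta|^2}$, integrated with respect to area. The zeros of $P_k$ lie symmetrically in $[-1,1]$, so $|P_k(\zeta)|^2\leq\kappa_k^2(1+|\zeta|^2)^k$. Hence
\[
\|\phi P_k\|_{\HH_0}^2\leq\kappa_k^2\int_0^\infty(1+s/a)^ke^{-s}\,ds\leq e^a\kappa_k^2\,k!/a^k=e^a/\lambda_k.
\]
In several variables the norm factorizes. If $v=\phi\sum_\alpha c_\alpha P_\alpha\in V_k$, then $\sum_\alpha c_\alpha^2\leq C\|v\|^2$ by (C1). The second claim follows from the triangle and Cauchy--Schwarz inequalities, since $\sum_{i\leq k}1/\lambda_i\leq C/\lambda_k$.

(b) By the Cauchy--Schwarz inequality, it suffices to bound $\sum_\beta(a^\beta/\beta!)(\int x^\beta P_\alpha\,d\mu)^2$, which factorizes. In one variable, Rodrigues' formula gives $\int gP_k\,d\mu=E\{g^{(k)}(U)\}/(\kappa_kk!)$, where $U$ has density proportional to $(1-u^2)^k$. So only the powers $x^{k+2i}$, $i\geq0$, contribute. Since $E(U^{2i})=\prod_{j=1}^i(2j-1)/(2k+2j+1)$, the sum equals
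\[
\lambda_k\sum_{i\geq0}\frac{(a/2)^{2i}}{(i!)^2}\prod_{j=1}^i\frac{(k+2j-1)(k+2j)}{(2k+2j+1)^2}\leq e^a\lambda_k.
\]

(c) Let $u$ be the product, over the coordinates $s$ of $x$ with their parameters $a$, of the functions $e^{-as^2/2}\sum_{i\leq I}(as^2/2)^i/i!$. Each factor is the probability that a Poisson variable with bounded mean is at most $I$. Hence $0\leq1-u\leq Ce^{-I}$. By \eqref{eq:fock},
\[
\|u\|_{\HH_0}^2=\Big\{\sum_{i\leq I}\binom{2i}{i}4^{-i}\Big\}^d\leq(I+1)^d.
\]
Take $I=\lceil C+\log(1/\eta)\rceil$.
\end{proof}

Put $L=\lceil10\log n/\log\log n\rceil$. Let $U_n$ be the space of products of $\phi(x)$ with polynomials in $(x,z)$ of degree at most $L$ in each coordinate.

\begin{lemma}
\label{lem:trunc}
For all large $n$ the following statements hold.
\begin{itemize}
\item[(a)] $\|v\|_\infty\leq CL^{d+q}\|v\|$ on $U_n$, and $\|v\|_\infty\leq CL^d\|v\|$ on $V_L$.
\item[(b)] There are linear maps $h\mapsto h^L$, from $\HH_0$ to $V_L$ and from $\HH_1$ to $U_n$, such that $\|h-h^L\|_\infty\leq n^{-4}\|h\|_{\HH_j}$.
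\item[(c)] Let $k=\lfloor L/\{30(d+q)\}\rfloor$. Then $\|v\|_{\HH_0}^2\leq\sqrt n\,\|v\|^2$ on $V_k$, and $\|v\|_{\HH_1}^2\leq\sqrt n\,\|v\|^2$ on a subspace of $\HH_1$ of dimension $(k+1)^{d+q}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the Legendre expansion, since $\sum_{i\leq L}\|P_i\|_\infty^2=(L+1)^2$.

For (b), \eqref{eq:fock} and the Cauchy--Schwarz inequality show that $h/\phi$ is entire, and is bounded by $e^{CR^2}\|h\|_{\HH_j}$ on the polydisc of radius $R$. Let $h^L/\phi$ be its Taylor polynomial of degree $L$ in each coordinate. Cauchy's estimates with $R=\sqrt L$ bound the error by $Ce^{CL}L^{-L/2}\|h\|_{\HH_j}=n^{-5+o(1)}\|h\|_{\HH_j}$.

Part (c) follows from Lemma \ref{lem:rkhs}(a), applied to $\HH_0$ and $\HH_1$, because $(d+q)k\log k\sim\frac13\log n$.
\end{proof}

The orders in part (d) of the next lemma are those of the maximal information gain of this kernel; see \citet{Iwazaki26} and \citet{JAT26}. We include a short proof for our random design.

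\begin{lemma}
\label{lem:sample}
Under (C1) and (C2), the following statements hold eventually.
\begin{itemize}
\item[(a)] $n\|v\|^2/2\leq|v|_n^2\leq2n\|v\|^2$ for all $v\in U_n$.
\item[(b)] $\ip{\epsilon}{v}_n^2\leq C(L^{d+q}+\log n)\,n\|v\|^2$ for all $v\in U_n$.
\item[(c)] For $j=0,1$ and all $h\in\HH_j$ with $\|h\|_{\HH_j}\leq n$,
\[
\big|\,|f-h|_n^2-n\|f-h\|^2\big|+2|\ip{\epsilon}{f-h}_n|\leq\delta_nn\|f-h\|^2+\delta_n^{-2}.
\]
\item[(d)] $\Lambda_0\leq CL^d\log n$, and $cL^{d+q}\log n\leq\Lambda_1\leq CL^{d+q}\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
Each tail bound below is used with total failure probability $O(n^{-2})$, so that the Borel--Cantelli lemma applies. Also $|\epsilon|_n^2/n\to\sigma^2$ almost surely. An orthonormal basis of $U_n$ has at most $\ell_n$ elements, each bounded by $\ell_n$.

Hoeffding's inequality for the entries of the empirical Gram matrix of this basis gives
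\begin{equation}
\big|\,|v|_n^2-n\|v\|^2\big|\leq\ell_n\sqrt n\,\|v\|^2\qquad(v\in U_n),
\label{eq:gram}
\end{equation}
and hence (a). Given the design, the squared length of the projection of $\epsilon/\sigma$ onto the value vectors of $U_n$ is chi-squared with at most $(L+1)^{d+q}$ degrees of freedom. The chi-squared tail bound and (a) give (b).

For (c), let $r$ be $f$ minus its $L_2$ projection onto $U_n$, so that $\|r\|_\infty\leq\ell_n$. Apply Bernstein's inequality to $r^2$ and to the products of $r$ with the basis functions, and then the normal tail bound to $\ip{\epsilon}{r}_n$ given the design. We find that
\[
\big|\,|r|_n^2-n\|r\|^2\big|+|\ip{\epsilon}{r}_n|+\sup_{v\in U_n,\ \|v\|=1}|\ip{r}{v}_n|\leq\ell_n(1+\sqrt n\,\|r\|).
\]
For $v\in U_n$, write $f-v=r+v'$ with $v'\in U_n$. Then $D^2:=\|f-v\|^2=\|r\|^2+\|v'\|^2$. By the last display, \eqref{eq:gram} and (b), the left side of (c) at $v$ is at most
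\[
\ell_n(1+\sqrt n\,D+\sqrt n\,D^2)\leq\tfrac12\delta_nnD^2+\tfrac12\delta_n^{-2}
\]
for large $n$. Now take $v=h^L$. Since $\|h\|_\infty\leq n$ and $\|h-h^L\|_\infty\leq n^{-3}$, replacing $h^L$ by $h$ changes each term by $O(1/n)$. This proves (c).

For (d), write $\Sigma_j=SS^*$, where $S:\HH_j\to\mathbb R^n$ is evaluation at the design points. By Lemma \ref{lem:trunc}(b), $S$ is within $n^{-7/2}$ in operator norm of a map of rank at most $N_j$, where $N_0=(L+1)^d$ and $N_1=(L+1)^{d+q}$. So all but $N_j$ eigenvalues of $\Sigma_j$ are at most $n^{-7}$, and all are at most $n$. This gives the upper bounds.

On the subspace of $\HH_1$ in Lemma \ref{lem:trunc}(c), part (a) and Lemma \ref{lem:trunc}(b) give
\[
|v|_n^2\geq\tfrac14n\|v\|^2\geq\tfrac14\sqrt n\,\|v\|_{\HH_1}^2.
\]
By the min-max principle, $\Sigma_1$ has at least $cL^{d+q}$ eigenvalues that are at least $\sqrt n/4$. This gives the lower bound.
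\end{proof}

\end{document}
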